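# Variable Selection for High-Dimensional Bayesian Optimization without Unimportant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection makes high-dimensional Bayesian optimization (BO) cheaper by optimizing a few of the $D$ input variables and fixing the rest. Its known guarantees are informative only when the fixed variables have little effect, yet it also works on rotated test functions, in which every variable matters. We determine how many variables are needed when none is unimportant. If the objective is quasi-concave once $d$ linear forms of the input are fixed, the worst-case number needed to reach the best $\delta$-fraction of the domain is $\Theta(\min\{D,\sqrt{D(d+\log(1/\delta))}\})$. For $d=0$ we obtain the exact leading constant. We also obtain it when the objective has a $d$-dimensional effective subspace and the variables must be chosen from that subspace alone. In this case the selected variables attain the global maximum with probability at least $1-\delta$ if a maximizer is uniformly located.

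## 1 Introduction

Consider maximizing a function $f$ on $\mathcal X=[-1,1]^D$ under two restrictions: (1) only $p$ selected variables may move; (2) all other variables stay at the centers of their ranges. BO then runs in $p$ dimensions, which is cheaper, but the good inputs may be out of its reach.

Shen and Kingsford (2021) analyze a restriction of this kind to support their algorithm VS-BO. Their bound on the average regret contains a residual of order $\alpha(D-p)$, up to a logarithm, where $\alpha$ compares the derivatives of the fixed and the selected variables. When all variables are equally important, $\alpha$ is not small, and they expect VS-BO to keep nearly all of them. However, they report with surprise that VS-BO outperforms several embedding methods on a randomly rotated Hartmann function, which has no small set of dominant variables. This raises a question: **how many variables must be selected when none is unimportant?**

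The gap in function value cannot give a useful answer, since it equals $D-p$ already for $f(x)=x_1+\dots+x_D$. We instead measure the fraction of the domain that is better than every reachable input. By this measure, the number of variables needed has order $\sqrt D$. We prove three results:

1. For quasi-concave functions, we find the asymptotic worst case both for $p$ of order $\sqrt D$ and for all larger $p$.
2. For functions that may be arbitrarily multimodal in $d$ directions, we give bounds that match up to absolute constants for all $D$ and $d$.
3. For a $d$-dimensional effective subspace, we find the asymptotically exact worst-case size of a single set of variables that serves every function on the subspace.

## 2 Related work

One class of high-dimensional BO methods selects variables. Li et al. (2017) choose them at random, Spagnol et al. (2019) use sensitivity indices of level sets, Shen and Kingsford (2021) rank them by a gradient score, Song et al. (2022) use tree search, and Hoang et al. (2025) use a Lasso penalty. The regret bounds in this line charge the fixed variables through their Lipschitz constants or inverse length scales. They therefore do not explain the rotated experiment above, or a similar observation of Eriksson and Jankowiak (2021) for sparse axis-aligned priors.

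Another class uses random linear embeddings (Wang et al., 2016). Letham et al. (2020) estimate by simulation the probability that an embedding contains an optimum inside the box, for an axis-aligned effective subspace and a uniformly located optimum. Cartis et al. (2020) bound the success probability of Gaussian embeddings, and Papenmeier et al. (2022) compute it for sparse embeddings. Their explicit rates and formulas also concern axis-aligned effective subspaces. We treat the opposite situation, in which the search space is axis-aligned and the effective subspace is arbitrary.

Geometrically, we ask when a large set must contain a sparse point. For convex sets, the closest earlier argument that we know is partial coloring (Spencer, 1985; Giannopoulos, 1997). Two points with the same absolute coordinates, whose signs agree in at most $p$ places, have a $p$-sparse midpoint. The diameter theorem of Kleitman (1966) then bounds the relative volume of a convex set with no such point by $e^{-p^2/(2D)}$. For $\sqrt D\ll p\ll D$ we improve this exponent by a factor of three, which is optimal. The midpoint argument does not cover multimodal directions.

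We borrow several ideas. Our induction over coordinates follows the pattern of Maurey (1991). Our sampling estimate follows the zonotope sparsification arguments of Talagrand (1990) and Cohen and Peng (2015). Sparsifiers, including the linear-size ones of Reis and Rothvoss (2026), may rescale the retained generators, which the box forbids here. Sampling by square roots of leverage scores is used for least squares by Ma et al. (2020). Our comparison of a zonotope with a cube is a Gaussian analogue of a volume bound of Ball (1991). It uses the inequality of Barthe (1998) with truncated Gaussians, a choice made for the direct Brascamp–Lieb inequality by Schechtman and Schmuckenschläger (1995).

## 3 Framework

Throughout, $U$ is uniform on $\mathcal X$, and $\operatorname{vol}$ is the uniform probability measure on the cube under discussion. We write $|x|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. A point is $p$-sparse if it has at most $p$ nonzero coordinates.

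### 3.1 Residual volume

For a set $S$ of variables, let $\mathcal X_S=\{x\in\mathcal X:x_j=0\text{ for }j\notin S\}$. The *residual volume* is

$$r(f,S)=P\Big(f(U)>\max_{\mathcal X_S}f\Big).$$

If $r(f,S)\le\delta$, then the maximum on $\mathcal X_S$ is at least the $(1-\delta)$-quantile of $f(U)$. Any regret bound for BO on $\mathcal X_S$ then holds against this quantile with no additive residual. Also, $N$ evaluations of random search over all $D$ variables exceed that maximum with probability at most $N\delta$.

### 3.2 Sequential elimination

Algorithm 1 finds a sparse point in a convex set, such as a superlevel set of $f$. It fixes each variable at zero unless another value leaves a substantially larger section.

> **Algorithm 1: Sequential elimination**
>
> **Input:** a compact convex $K\subset[-1,1]^m$ of positive volume, thresholds $\lambda_1,\dots,\lambda_m\ge0$.
>
> 1. Set $S=\emptyset$. For $k=1,\dots,m$, perform steps 2 and 3.
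> 2. Let $F_k(z)=P\big((x_1,\dots,x_{k-1},z,U_{k+1},\dots,U_m)\in K\big)$ for $z\in[-1,1]$.
> 3. If $F_k(0)\ge e^{-\lambda_k}\max F_k$, set $x_k=0$. Otherwise let $x_k$ maximize $F_k$, and add $k$ to $S$.
> 4. Return $S$ and $x$.

The maxima exist because $F_k$ is upper semicontinuous. The performance of the algorithm is described by

$$c(\lambda)=\log\sup_{\theta\ge0}\mathbb E\,e^{\min\{\theta U_1,\lambda\}},\qquad J(u)=\sup_{\lambda\ge0}\{\lambda u-c(\lambda)\}\quad(0\le u\le1).$$

Appendix B shows that $J(u)\ge u^2/2$, that $J(u)\sim3u^2/2$ as $u\to0$, and that $J(1)=\log2$.

### 3.3 Sampling variables from an effective subspace

Suppose that $f(x)=g(Ax)$, where $A\in\mathbb R^{d\times D}$ has columns $a_j$, and that $S$ must be chosen without knowing $g$. Define

$$\bar r(A,S)=P(AU\notin A\mathcal X_S).$$

This is the maximum of $r(g\circ A,S)$ over continuous $g$, attained when $g$ is the distance to $A\mathcal X_S$. Moreover, if some maximizer of $f$ is uniformly located in $\mathcal X$, then $\mathcal X_S$ contains an exact global maximizer with probability at least $1-\bar r(A,S)$.

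The leverage score of column $j$ is $a_j^\top(AA^\top)^+a_j$, and the scores sum to the rank. Lemma 1 of Cohen et al. (2015) states that the weights in step 1 below exist for every $A$ and $\eta>0$.

> **Algorithm 2: Root-leverage selection**
>
> **Input:** $A$, and parameters $\eta,t>0$ with $t\sqrt\eta\le1/2$.
>
> 1. Find weights $w_j\in[0,1]$, at most $d/\eta$ of them below one, such that the matrix with columns $w_ja_j$ has all leverage scores $\ell_j\le\eta$.
> 2. Select every variable in $S_0=\{j:w_j<1\}$.
> 3. Select each other variable independently with probability $q_j=t\sqrt{\ell_j}$.

Step 3 has a gradient interpretation when no column is reweighted. If $A$ has orthonormal rows and $g$ is a smooth isotropic Gaussian process, then $\mathbb E|\partial f/\partial x_j|$ is proportional to $\sqrt{\ell_j}$.

## 4 Residual bound analysis

Some assumption is necessary, because $f(x)=\prod_j|x_j|$ has residual volume one unless every variable is selected. Ours does not restrict the importance of any variable.

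**Assumption 4.1.** *The function $f$ is continuous, and there is $A\in\mathbb R^{d\times D}$ of rank $d$ such that $\{x\in\mathcal X:Ax=y,\ f(x)\ge\beta\}$ is convex for all $y$ and $\beta$.*

For $d=0$ this says that $f$ is quasi-concave. In general it includes $g(Ax)+h(x)$ for any continuous $g$ and continuous concave $h$. Define

$$R(D,d,p)=\sup_f\min_{|S|\le p}r(f,S),\qquad p^*(D,d,\delta)=\min\{p:R(D,d,p)\le\delta\},$$

where $f$ ranges over the functions satisfying Assumption 4.1. Limits are taken as $D\to\infty$, and the other parameters may depend on $D$.

**Theorem 4.1.** *For all $0\le p<D$,*

$$R(D,0,p)\le\exp\big(-DJ(p/D)\big).$$

*(a) If $p/\sqrt D\to\infty$, then $\log(1/R(D,0,p))\sim DJ(p/D)$.*

*(b) If $p/\sqrt D\to t\in(0,\infty)$, then $R(D,0,p)\to1-\Phi(\sqrt3\,t)$.*

*In particular, if $\delta\le1/4$ and $\log(1/\delta)=o(D)$, then*

$$p^*(D,0,\delta)\sim\Phi^{-1}(1-\delta)\sqrt{D/3}.$$

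Appendix B contains the proof. The last formula is also the number of variables needed by $x_1+\dots+x_D$. Thus, to leading order, no quasi-concave function needs more than this linear one. For a finite example, every continuous quasi-concave function of $1000$ variables has $100$ variables that leave residual volume below $4\times10^{-6}$ (take $\lambda=1/4$ in the definition of $J$).

**Theorem 4.2.** *If $3\sqrt{dD}\le p<D$, then*

$$\sqrt{\log\frac1{R(D,d,p)}}\ \ge\ \sqrt{DJ\Big(\frac{p-3\sqrt{dD}}D\Big)}-2\sqrt d.\tag{1}$$

*Consequently $p^*(D,d,\delta)\le\lceil\sqrt{2D\log(1/\delta)}+6\sqrt{dD}\rceil$. Uniformly over $0\le d\le D$ and $0<\delta\le1/8$,*

$$p^*(D,d,\delta)=\Theta\Big(\min\Big\{D,\sqrt{D\big(d+\log(1/\delta)\big)}\Big\}\Big).$$

*If $p<D$ and $p^2/((d+1)D)\to\infty$, then $\log(1/R(D,d,p))\sim DJ(p/D)$.*

Appendix C contains the proof. Unlike the residuals of Li et al. (2017) and Shen and Kingsford (2021), these bounds involve no derivatives. For fixed $\delta\le1/8$, a vanishing fraction of the variables suffices exactly when $d=o(D)$.

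Finally, let $p^\circ(D,d,\delta)$ be the least $p$ such that every $A\in\mathbb R^{d\times D}$ admits a set $S$ with $|S|\le p$ and $\bar r(A,S)\le\delta$.

**Theorem 4.3.** *Let $d\ge1$, $0<\delta\le1/2$ and $d\log(2d/\delta)=o(D)$. Define $\tau$ by $(2\Phi(\tau)-1)^d=1-\delta$. Then*

$$p^\circ(D,d,\delta)\sim\tau\sqrt{dD/3}.$$

*With suitable parameters, Algorithm 2 attains this size and $\bar r(A,S)\le\delta$ with probability $1-o(1)$, for every $A$.*

Appendix D contains the proof. When $d/\delta\to\infty$, the size is asymptotic to $\sqrt{\tfrac23dD\log(d/\delta)}$. For fixed $\delta$ and large $d$, not knowing $g$ therefore costs a factor of order $\sqrt{\log d}$ over Theorem 4.2.

## 5 Examples

### 5.1 Randomly rotated functions

The rotated test function of Shen and Kingsford (2021) uses the first $d$ rows of a Haar-distributed rotation. For such subspaces, an arbitrary set of variables already achieves the order $\sqrt D$.

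**Proposition 5.1.** *Fix $d$ and $t>0$. Let $A$ be as above, and let $S$ be deterministic with $|S|\sim t\sqrt D$. Then $\bar r(A,S)\to P(\chi_d^2>6t^2/\pi)$ in probability.*

Appendix E contains the proof. For $d=6$ and large $D$, any $2.6\sqrt D$ variables reach a uniformly located optimum with probability about $0.95$.

### 5.2 Ranking and random fixing

Ranking variables by their average partial derivatives can be far from optimal. Take the concave function

$$f(x)=\min\{2(x_1+\dots+x_{D-1}),\,x_D\}.$$

By symmetry, each term is the smaller one with probability $1/2$. Hence the average partial derivative, with or without absolute values, is $1$ for $j<D$ and $1/2$ for $j=D$. The top $D-1$ variables reach only the value zero and leave residual volume $1/4$. The two variables $\{1,D\}$ reach the global maximum.

Fixing at the center also matters. Take $f(x)=-\|x\|_\infty$, and fix the unselected variables at independent uniform values whose largest absolute value is $M$. The residual volume is $M^D$, with mean $(D-p)/(2D-p)$. For $p=o(D)$ this tends to $1/2$, as for a single random point. With the center it is zero.

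## 6 Conclusion

We have shown that a small axis-aligned search space can contain very good inputs even when every variable matters. The worst-case number of variables is determined up to absolute constants under Assumption 4.1. Its leading constant is determined for quasi-concave functions and for selection from an effective subspace.

Our results have limitations. First, they count variables and do not bound the evaluations needed to find them: Algorithm 1 uses section volumes, and Algorithm 2 uses $A$. Second, a high quantile can be well below the maximum. Exact optimality is obtained only for an effective subspace with a uniformly located maximizer. Finally, the leading constant in Theorem 4.2 remains open when $d$ is at least of order $\log(1/\delta)$.

## A Published results used in the proofs

Let $W_n$ be a sum of $n$ independent uniform variables on $[-1,1]$, and let $G$ be a standard Gaussian vector. We often use $\mathbb Ee^{\theta U_1}\le e^{\theta^2/6}$.

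**(F1)** (Prékopa, 1973.) Integrating out some variables of a log-concave function leaves a log-concave function.

**(F2)** (Ball, 1989.) A section of $[-1,1]^n$ by an affine subspace of codimension $d$ has $(n-d)$-dimensional measure at most $2^{n-d}2^{d/2}$. Ball treats central sections, which are the largest by the Brunn–Minkowski inequality.

**(F3)** (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1.) Let $X_j$ be i.i.d., bounded and nonconstant, and let $\psi(s)=\log\mathbb Ee^{sX_1}$. If $\lambda>0$ and $z_n/n\to\psi'(\lambda)$, then

$$-n^{-1}\log P(X_1+\dots+X_n>z_n)\to\lambda\psi'(\lambda)-\psi(\lambda).$$

If instead $\sqrt n\ll z_n\ll n$, then $-\log P(W_n>z_n)\sim3z_n^2/(2n)$.

**(F4)** (Bentkus, 2005.) Let $X_j\in\mathbb R^d$ be independent and centered, with covariances summing to $I$. For convex $K$, we have $|P(\sum X_j\in K)-P(G\in K)|\le Cd^{1/4}\sum\mathbb E|X_j|^3$, where $C$ is absolute.

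**(F5)** (Barthe, 1998.) Let $u_j$ be unit vectors and $\ell_j>0$, with $\sum\ell_ju_ju_j^\top=I$. If nonnegative integrable functions satisfy $F(\sum\ell_jz_ju_j)\ge\prod F_j(z_j)^{\ell_j}$ for all real $z_j$, then $\int F\ge\prod(\int F_j)^{\ell_j}$.

**(F6)** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12.) Let $X_j\ge0$ be independent, bounded and of mean one, and let $\sigma_j$ be independent random signs. For bounded $T\subset\mathbb R^n$ and $\theta>0$,

$$\mathbb E\exp\Big(\theta\sup_{z\in T}\Big|\sum_j(X_j-1)|z_j|\Big|\Big)\le\mathbb E\exp\Big(4\theta\sup_{z\in T}\Big|\sum_j\sigma_jX_jz_j\Big|\Big).$$

## B Proof of Theorem 4.1

Let $\beta_0$ be the maximum of $f$ over $p$-sparse points. Then

$$\min_{|S|\le p}r(f,S)=\sup_{\beta>\beta_0}\operatorname{vol}\{f\ge\beta\}.$$

For the upper bounds here and in Appendix C, it therefore suffices to bound the volume of a compact set $K=\{f\ge\beta\}$ that has positive volume and no $p$-sparse point.

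### B.1 The functions $c$ and $J$

We have $c(0)=0$. For $\lambda>0$, the expectation defining $c(\lambda)$ increases on $0\le\theta\le\lambda$. For $\theta\ge\lambda$ it equals

$$\frac12\Big(e^\lambda+\frac{(1-\lambda)e^\lambda-e^{-\theta}}\theta\Big).$$

The derivative in $\theta$ has the sign of $(1+\theta)e^{-\theta}-(1-\lambda)e^\lambda$. Thus $c(\lambda)=\lambda-\log2$ for $\lambda\ge1$. For $0<\lambda<1$, the maximizer is the unique $\theta>\lambda$ with $(1+\theta)e^{-\theta}=(1-\lambda)e^\lambda$. It depends smoothly on $\lambda$, and

$$e^{c(\lambda)}=\frac{e^\lambda+e^{-\theta}}2,\qquad c'(\lambda)=\frac{1-\lambda/\theta}{1+e^{-\theta-\lambda}}.$$

For all $\lambda\ge0$ we obtain

$$\max\{0,\lambda-\log2\}\le c(\lambda)\le\log\cosh\lambda\le\lambda^2/2.\tag{2}$$

As $\lambda\to1$, we have $\theta\to\infty$ and $c'(\lambda)\to1$. As $\lambda\to0$, expanding the equation for $\theta$ gives $\theta=\lambda+\frac23\lambda^2+O(\lambda^3)$, so $c'(\lambda)\sim\lambda/3$.

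The supremum defining $J$ can be restricted to $\lambda\le1$. Hence $J$ is continuous, and (2) gives $J(u)\ge u^2/2$ and $J(1)=\log2$. Since $c>0$ on $(0,1]$ and $c(\lambda)\sim\lambda^2/6$, we get $J(u)\sim3u^2/2$.

### B.2 The finite bound

**Lemma B.1.** *For bounded log-concave $F:[-1,1]\to[0,\infty)$ and $\lambda\ge0$,*

$$\mathbb EF(U_1)\le e^{c(\lambda)}\max\{F(0),e^{-\lambda}\sup F\}.$$

*Proof.* Assume $F\not\equiv0$, and scale the maximum on the right to one. Then $F(0)\le1$ and $F\le e^\lambda$. If $F$ vanishes on $[-1,0)$ or on $(0,1]$, its mean is at most $e^\lambda/2\le e^{c(\lambda)}$. Otherwise $\log F$ is finite near zero and has a supergradient $\theta$ there, so $F(z)\le e^{\min\{\theta z,\lambda\}}$. By symmetry we may take $\theta\ge0$, and the definition of $c$ applies. ∎

In Algorithm 1, put $v_0=\operatorname{vol}K$ and $v_k=F_k(x_k)$. Each $F_k$ is log-concave by (F1), and $\mathbb EF_k(U_k)=v_{k-1}$. Lemma B.1 shows inductively that $v_k>0$ and

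$$\log(v_k/v_{k-1})\ge\lambda_k\mathbf 1\{k\in S\}-c(\lambda_k).\tag{3}$$

Since $v_m$ is an indicator, it equals one, and $x\in K$.

Take $m=D$ and all $\lambda_k=\lambda$. If $K$ has no $p$-sparse point, then $|S|>p$. Summing (3) gives $-\log\operatorname{vol}K\ge\lambda p-Dc(\lambda)$. Optimizing over $\lambda$ proves the finite bound.

### B.3 Part (a)

It remains to give matching examples. By passing to subsequences, assume $p/D\to u$.

If $u=0$, take $f=\sum x_j$. Its residual volume is at least $P(W_D>p)$, whose negative logarithm is asymptotic to $3p^2/(2D)\sim DJ(p/D)$ by (F3).

If $u=1$, take $f=\min_jx_j$. Its residual volume is $2^{-D}=e^{-DJ(1)}$.

If $0<u<1$, choose $\lambda\in(0,1)$ with $c'(\lambda)=u$, and let $\theta$ be the corresponding maximizer. Put $\phi(z)=\min\{\theta z/\lambda,1\}$. The function $f=\sum\phi(x_j)$ is concave and is at most $p$ on $p$-sparse points. The function $\psi(s)=\log\mathbb Ee^{s\phi(U_1)}$ is at most $c(s)$ for $s\ge0$, with equality at $\lambda$. Hence $\psi'(\lambda)=u$, and (F3) gives

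$$-D^{-1}\log P(f(U)>p)\to\lambda u-c(\lambda)\le J(u).$$

### B.4 Part (b)

The lower bound follows from $f=\sum x_j$ and the central limit theorem. For the upper bound, apply the next lemma with $t$ replaced by any smaller positive number, and with $\epsilon$ and $\gamma$ small.

**Lemma B.2.** *Fix $t>0$ and $\gamma,\epsilon\in(0,1)$. Every compact convex $K\subset\mathcal X$ with $\operatorname{vol}K\ge1-\Phi(\sqrt3t)+2\gamma$ contains a point with at most $\big(\frac{1+\epsilon}{1-\epsilon}t+o(1)\big)\sqrt D$ nonzero coordinates.*

*Proof.* All implicit constants and rates depend only on $t,\gamma,\epsilon$.

*Step 1: an interior point of small norm.* There is a constant $s$ such that, for all unit vectors $v$,

$$P(\langle v,U\rangle>t+s\|v\|_\infty)\le1-\Phi(\sqrt3t)+\gamma.$$

This follows from (F4) when $\|v\|_\infty$ is below a small constant, and from Chebyshev's inequality otherwise.

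Let $M$ be the compact convex set of means of probability measures on $K$ whose density relative to $\operatorname{vol}$ is at most $1/\gamma$. For each unit $v$, the set $K\cap\{\langle v,x\rangle\le t+s\|v\|_\infty\}$ has volume at least $\gamma$, so its centroid is in $M$. Let $B_1,B_2$ be the unit balls of $\ell_1$ and $\ell_2$. The support function of $tB_2+sB_1$ at $v$ is $t+s\|v\|_\infty$, so no hyperplane strictly separates this body from $M$. Hence some measure $Q$ as above has a mean $\mu$ with

$$|\mu|\le t+s,\qquad\|\mu\|_1\le t\sqrt D+s.$$

By (F2), the density of $\langle v,x\rangle$ under $Q$ is at most $1/\gamma$. Its mean therefore exceeds $\min_K\langle v,x\rangle$ by at least $\gamma/2$. As $v$ is arbitrary,

$$\mu+(\gamma/2)B_2\subset K.\tag{4}$$

In particular $|\mu_j|\le1-\gamma/2$. By reflecting coordinates, assume that all $\mu_j\ge0$.

*Step 2: a product measure.* Let $X$ have independent coordinates with densities proportional to $e^{\theta_jz}$ on $[-1,1]$, chosen so that $\mathbb EX=\mu$. The mean is a smooth function of $\theta_j$ with positive derivative, so $0\le\theta_j=O(\mu_j)$. Let $H=H(X)$ be the density of $Q$ relative to the law of $X$. It vanishes outside $K$, and

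$$\mathbb EH=1,\qquad\mathbb E[HX]=\mu,\qquad\mathbb EH^2\le\gamma^{-2}\prod_j\mathbb Ee^{\theta_jU_j}\,\mathbb Ee^{-\theta_jU_j}\le\gamma^{-2}e^{|\theta|^2/3}=O(1).$$

*Step 3: a sparse pattern.* Call $j$ light if $\mu_j\le D^{-1/8}$. All but $O(D^{1/4})$ indices are light. For light $j$, put

$$P_j=P(X_j>1-\epsilon)\ge\epsilon/2,\qquad z_j=\mathbb E[X_j\mid X_j>1-\epsilon],\qquad q_j=\frac{(1+\epsilon)\mu_j}{z_j+\epsilon\mu_j}.$$

Let $I_j$ be the product of $\mathbf 1\{X_j>1-\epsilon\}$ and an independent Bernoulli variable of mean $\pi_j=q_j/P_j$. Here $\pi_j\le\rho$ for some $\rho=O(D^{-1/8})$, and we take $D$ so large that $\rho\le1/2$. For the other indices let $I_j=0$.

Put $Y_j=\mathbb E[X_j\mid I_j]$. If $j$ is light and $I_j=0$, then

$$Y_j=\frac{\mu_j-q_jz_j}{1-q_j}=-\epsilon\mu_j.\tag{5}$$

For every centered function $h$ of $X_j$,

$$\mathbb E\big[\mathbb E[h\mid I_j]^2\big]\le\rho\,\mathbb Eh^2.\tag{6}$$

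Indeed, the left side is zero if $I_j$ is constant. Otherwise it equals $\operatorname{Cov}(h,I_j)^2/(q_j(1-q_j))$, and $\operatorname{Cov}(h,I_j)^2\le\pi_j^2P_j(1-P_j)\mathbb Eh^2$.

*Step 4: $Y$ is close to $K$.* Write the orthogonal Hoeffding decomposition $H=\sum_TH_T$, where $H_T$ depends on the coordinates in $T$ and is centered in each of them. Applying (6) in each coordinate gives $\operatorname{Var}(\mathbb E[H\mid I])\le\rho\,\mathbb EH^2$.

Let $e=\mathbb E[H(X-Y)\mid I]$. Then $e_j=\sum_Te_{j,T}$, where $e_{j,T}=\mathbb E[H_T(X_j-Y_j)\mid I]$. There are three cases.

- If $j\notin T$, conditional independence gives $e_{j,T}=0$.
- If $j\in T$ and $|T|\ge2$, apply (6) in the coordinates of $T\setminus\{j\}$ and use $|X_j-Y_j|\le2$. This gives $\mathbb Ee_{j,T}^2\le4\rho^{|T|-1}\mathbb EH_T^2$.
- If $T=\{j\}$, then $e_{j,T}=\mathbb E[H_TX_j\mid I_j]-Y_j\mathbb E[H_T\mid I_j]$. Both $H_T$ and $H_TX_j$ are centered, the latter because $\mathbb E[HX_j]=\mathbb EX_j$. Thus (6) gives $\mathbb Ee_{j,T}^2\le4\rho\,\mathbb EH_T^2$.

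For fixed $j$, the terms with $T\ni j$ are orthogonal, since $e_{j,T}$ depends only on $(I_i)_{i\in T}$ and is centered in each $I_i$ with $i\in T\setminus\{j\}$. As $k\rho^{k-1}\le2\rho$ for $k\ge2$, summing gives $\mathbb E|e|^2\le8\rho\,\mathbb EH^2=o(1)$.

With probability $1-o(1)$, the point

$$\bar X=\frac{\mathbb E[HX\mid I]}{\mathbb E[H\mid I]}=Y+\frac e{\mathbb E[H\mid I]}$$

is therefore defined and within $\epsilon\gamma/2$ of $Y$. It is an average of points of $K$, so $\bar X\in K$. By (4) and convexity,

$$\frac{Y+\epsilon\mu}{1+\epsilon}=\frac1{1+\epsilon}\bar X+\frac\epsilon{1+\epsilon}\Big(\mu+\frac{Y-\bar X}\epsilon\Big)\in K.$$

By (5), this point has at most $\sum I_j+O(D^{1/4})$ nonzero coordinates. The mean and variance of $\sum I_j$ are at most $\frac{1+\epsilon}{1-\epsilon}\|\mu\|_1$, so Chebyshev's inequality finishes the proof. ∎

The formula for $p^*(D,0,\delta)$ follows from monotonicity in $p$. Use (b) along subsequences where $\delta$ has a positive limit, and (a) where $\delta\to0$. ∎

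## C Proof of Theorem 4.2

### C.1 Upper bound

For $d=0$, (1) is the finite bound of Theorem 4.1. Let $d\ge1$, put $m=D-d$, and assume without loss of generality that $AA^\top=I$. Let $K$ be compact with volume $e^{-L}$, with no $p$-sparse point, and convex on each fiber $\{Ax=y\}$. We run Algorithm 1 inside one fiber.

*Ordering the variables.* Let $A_k$ consist of the last $D-k$ columns of $A$, and put $\Delta_k=\det(A_kA_k^\top)$, so $\Delta_0=1$. Deleting a column multiplies this determinant by one minus the column's leverage score, and the scores sum to $d$. Order the variables by always deleting a column of least score. With $i_k=m-k+1$, this gives

$$\frac{\Delta_k}{\Delta_{k-1}}\ge\frac{i_k}{i_k+d}\ge e^{-d/i_k}\qquad(1\le k\le m).\tag{7}$$

Write $A=[C\ B]$, where $B=A_m$ is invertible and $\Delta_m=(\det B)^2$.

*Choosing the fiber.* The set

$$K_y=\{x\in[-1,1]^m:(x,B^{-1}(y-Cx))\in K\}$$

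is compact and convex. For measurable $E\subset\mathbb R^d$, a change of variables gives

$$P(U\in K,\ AU\in E)=2^{-d}\Delta_m^{-1/2}\int_E\operatorname{vol}(K_y)\,dy.$$

Take $E=\{|y|^2\le L+2d\}$. Since

$$\mathbb Ee^{|AU|^2}=\mathbb Ee^{\sqrt2\langle G,AU\rangle}\le\mathbb Ee^{|G|^2/3}=3^{d/2},$$

Markov's inequality gives $P(AU\notin E)\le e^{-L}/2$. The Lebesgue measure of $E$ is at most $(2\pi e(2+L/d))^{d/2}$. Hence some $y$ satisfies

$$\operatorname{vol}(K_y)\ge\tfrac12e^{-L}\,2^d\Delta_m^{1/2}\big(2\pi e(2+L/d)\big)^{-d/2}.\tag{8}$$

*A nonnegative potential.* Fix $\lambda>0$, and run Algorithm 1 on $K_y$ with the nondecreasing thresholds $\lambda_k=\max\{\lambda,\sqrt{d/i_k}\}$. Define $v_k$ as in (3).

The number $v_k$ is the relative volume of a subset of $[-1,1]^{m-k}$. Appending the last $d$ coordinates maps this subset affinely into a section of $[-1,1]^{D-k}$ of codimension $d$. If $A_k=[C_k\ B]$, the map multiplies measure by

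$$\det\big(I+(B^{-1}C_k)^\top B^{-1}C_k\big)^{1/2}=(\Delta_k/\Delta_m)^{1/2}.$$

Thus (F2) shows that

$$\Psi_k:=\log\frac{2^{d/2}(\Delta_m/\Delta_k)^{1/2}}{v_k}\ge0\qquad(0\le k\le m).$$

By (8) and $\log(1+z)\le\sqrt z$,

$$\Psi_0\le L+\log2+\frac d2\log\Big(2\pi e\Big(1+\frac L{2d}\Big)\Big)\le(\sqrt L+2\sqrt d)^2.\tag{9}$$

*Counting the selected variables.* Combining (3) and (7) gives

$$\mathbf 1\{k\in S\}\le\frac{\Psi_{k-1}-\Psi_k}{\lambda_k}+\frac d{2i_k\lambda_k}+\frac{c(\lambda_k)}{\lambda_k}.$$

Since $\Psi_k\ge0$ and the thresholds are nondecreasing, summation by parts bounds the total of the first terms by $\Psi_0/\lambda$. By (2), the other two terms add to at most $c(\lambda)/\lambda+\sqrt{d/i_k}$. Also $\sum_k\sqrt{d/i_k}\le2\sqrt{dD}$.

Appending the last $d$ coordinates to the output gives a point of $K$, which is not $p$-sparse. Therefore

$$p<|S|+d\le\frac{\Psi_0+Dc(\lambda)}\lambda+3\sqrt{dD}.$$

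The quantity $\Psi_0$ does not depend on $\lambda$. Optimizing gives $\Psi_0\ge DJ((p-3\sqrt{dD})/D)$, and (9) proves (1).

The explicit bound on $p^*$ follows from $J(u)\ge u^2/2$ and $3+2\sqrt2<6$. Trivially $p^*\le D$. For the last claim of the theorem, note that $J(u)/u^2$ extends to a positive continuous function on $[0,1]$. The right side of (1) is then $(1-o(1))\sqrt{DJ(p/D)}$, and the examples of Appendix B.3 give the reverse bound.

### C.2 Lower bound

For $1\le k\le D$, take $k$ disjoint blocks of $n=\lfloor D/k\rfloor$ variables, with block sums $T_1(x),\dots,T_k(x)$. Suppose that $p\le\sqrt{kD}/34$. Since $n\ge D/(2k)$, we have $p\le k\sqrt n/24$.

From $\mathbb EW_n^2=n/3$ and $\mathbb EW_n^4\le n^2/3$, Hölder's inequality gives $\mathbb E|W_n|\ge\sqrt n/3$. Hence $V=\sum_i|T_i(U)|$ satisfies $\mathbb EV\ge k\sqrt n/3$ and $\mathbb EV^2\le3(\mathbb EV)^2$. The Paley–Zygmund inequality yields

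$$P(V>k\sqrt n/24)\ge\tfrac13(7/8)^2>1/4.$$

The same calculation for one block, with symmetry, gives $P(W_n>\sqrt n/24)>1/8$.

If $d\ge1$, take $k=d$ and $f=\sum_i|T_i|$. This function satisfies Assumption 4.1 and is at most $p$ on $p$-sparse points. Its residual volume exceeds $1/4$, so $p^*>\sqrt{dD}/34$.

Next take $k=\min\{D,\lfloor\log_8(1/\delta)\rfloor\}\ge1$ and $f=\min_iT_i$. This function is concave and is at most $p/k$ on $p$-sparse points. Its residual volume exceeds $8^{-k}\ge\delta$, so $p^*>\sqrt{kD}/34$. The two bounds give the stated order. ∎

## D Proof of Theorem 4.3

Put $\Lambda=\log(2d/\delta)$. The probability $P(|G_1|>\tau)=1-(1-\delta)^{1/d}$ is at most $1/2$ and lies in $[\delta/d,2\delta/d]$. Hence $\tau^2=\Theta(\Lambda)$. By passing to subsequences, it suffices to treat two cases:

- **Case I:** $\Lambda\to\infty$, so that $\tau^2\sim2\Lambda$.
- **Case II:** $d$ is constant, and $\delta$ and $\tau$ have positive limits.

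Fix $\epsilon\in(0,1)$.

### D.1 Lower bound

Let $A$ compute the sums of $d$ disjoint blocks of $n=\lfloor D/d\rfloor\sim D/d$ variables. Suppose that $|S|\le p$ and that $S$ has $p_i$ variables in block $i$. The density of $W_n$ is even and unimodal, so $z\mapsto P(|W_n|\le z)$ is concave on $[0,\infty)$. With the inequality of arithmetic and geometric means, this gives

$$1-\bar r(A,S)=\prod_iP(|W_n|\le p_i)\le P(|W_n|\le p/d)^d.$$

If $p\le(1-\epsilon)\tau d\sqrt{n/3}$, then eventually $P(|W_n|>p/d)>P(|G_1|>\tau)$. In Case I this follows from (F3), since $\tau^2=o(n)$. In Case II it follows from the central limit theorem. Thus $\bar r(A,S)>\delta$.

### D.2 Upper bound

Take any sequence of matrices $A$, and run Algorithm 2 with

$$s=\frac{(1+\epsilon)\tau}{\sqrt3},\qquad t=\frac s{1-\epsilon},\qquad\eta=\frac1\Lambda\Big(\frac{d\Lambda}D\Big)^{1/4}.$$

Then $t\sqrt\eta\to0$ and $d/\eta=o(t\sqrt{dD})$. Also, $\kappa:=t/\sqrt\eta$ satisfies $\kappa/\Lambda\to\infty$. By Cauchy–Schwarz, $\sum q_j\le t\sqrt{dD}$. Chebyshev's inequality gives $|S|\le(1+o(1))t\sqrt{dD}$ with probability $1-o(1)$.

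Put $b_j=w_ja_j$, and omit indices with $b_j=0$ from all sums. If no index remains, then $\bar r(A,S)=0$. Otherwise the $b_j$ span a space of dimension $d'\le d$, on which we choose coordinates with $\sum b_jb_j^\top=I$. Then $b_j=\sqrt{\ell_j}\,u_j$ for unit vectors $u_j$, and $\sum\ell_j=d'$. Define the zonotope $Z$ and its support function $h$ by

$$Z=\sum_j\ell_j[-u_j,u_j],\qquad h(v)=\sum_j\ell_j|\langle u_j,v\rangle|.$$

Let $\|\cdot\|_Z$ be the norm with unit ball $Z$.

**Lemma D.1.** *For every vector $\xi$ and every $\theta>0$, we have $e^{\theta\|\xi\|_Z}\le2\sum_j\ell_j\cosh(\theta\langle u_j,\xi\rangle)$.*

*Proof.* Choose $v$ with $h(v)=1$ and $\langle v,\xi\rangle=\|\xi\|_Z$. From $|v|^2=\sum\ell_j\langle u_j,v\rangle^2\le|v|h(v)$ we get $|v|\le1$. The weights $\alpha_j=\ell_j|\langle u_j,v\rangle|$ therefore sum to one and satisfy $\alpha_j\le\ell_j$. Moreover,

$$\|\xi\|_Z=\sum_j\ell_j\langle u_j,v\rangle\langle u_j,\xi\rangle\le\sum_j\alpha_j|\langle u_j,\xi\rangle|.$$

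Apply Jensen's inequality and $e^{|z|}\le2\cosh z$. ∎

*What the selected variables can reach.* Write $q_j=t\sqrt{\ell_j}\le1/2$ also for $j\in S_0$. Define

$$C_j=\begin{cases}\mathbf 1\{j\in S\},&j\notin S_0,\\2q_j(1-|U_j|),&j\in S_0,\end{cases}\qquad Z'=\sum_jC_j[-b_j,b_j],\qquad\xi=\sum_{j\notin S_0}U_jb_j.$$

The $C_j$ are independent, lie in $[0,1]$, and have means $q_j$.

Suppose that $\xi\in Z'$. Write $\xi=\sum z_jb_j$ with $|z_j|\le C_j$, and put $z_j=0$ for omitted indices. Set $x_j=U_j+w_jz_j$ on $S_0$ and $x_j=z_j$ elsewhere. Then $x\in\mathcal X_S$ and $Ax=AU$.

The support function of $Z'$ is $t\sum_j(C_j/q_j)\ell_j|\langle u_j,v\rangle|$. Hence $Z'\supset(1-\epsilon)tZ=sZ$ whenever

$$V:=\max_{h(v)\le1}\Big|\sum_j(C_j/q_j-1)\ell_j|\langle u_j,v\rangle|\Big|\le\epsilon.$$

Since $\xi$ is independent of $S$, we conclude that

$$\bar r(A,S)\le P(V>\epsilon\mid S)+P(\xi\notin sZ).\tag{10}$$

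*The first term.* By (F6), $\mathbb Ee^{\theta V}\le\mathbb Ee^{4\theta\|\zeta\|_Z}$, where $\zeta=\sum_j\sigma_j(C_j/q_j)\ell_ju_j$. Take $\theta=\epsilon\kappa/32$. We have $\ell_j/q_j\le1/\kappa$ and $\mathbb EC_j^2\le q_j$, and $\cosh z\le1+z^2$ for $|z|\le1$. For each $i$, these facts give

$$\mathbb E\cosh(4\theta\langle u_i,\zeta\rangle)\le\exp\Big(16\theta^2\sum_j\frac{\ell_j^2}{q_j}\langle u_i,u_j\rangle^2\Big)\le e^{16\theta^2/\kappa}.$$

Lemma D.1 and Markov's inequality yield

$$P(V>\epsilon)\le2d\,e^{-\epsilon^2\kappa/64}=\delta\,e^{\Lambda-\epsilon^2\kappa/64}=o(\delta).$$

By Markov's inequality again, the first term of (10) is $o(\delta)$ with probability $1-o(1)$.

*The second term in Case I.* For all $i$ and $\theta$, we have $\mathbb Ee^{\theta\langle u_i,\xi\rangle}\le e^{\theta^2/6}$. Lemma D.1 with $\theta=3s$ gives

$$P(\xi\notin sZ)\le2d\,e^{-3s^2/2}=\delta\,e^{\Lambda-(1+\epsilon)^2\tau^2/2}=o(\delta).$$

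*The second term in Case II.* The function $z\mapsto P(\xi+z\in sZ)$ is even, and it is log-concave by (F1), so it is largest at zero. Adding the independent vector $\sum_{j\in S_0}U_jb_j$ to $\xi$ therefore cannot increase this probability. The full sum has covariance $I/3$, and $\sum|b_j|^3\le d\sqrt\eta\to0$. With $\tau'=(1+\epsilon)\tau$, (F4) gives

$$P(\xi\in sZ)\ge P(G\in\tau'Z)-o(1).$$

Apply (F5), taking each $F_j$ to be the standard normal density restricted to $[-\tau',\tau']$, and $F$ to be the standard Gaussian density restricted to $\tau'Z$. Its hypothesis holds because $\sum\ell_j=d'$ and, by Cauchy–Schwarz, $|\sum\ell_jz_ju_j|^2\le\sum\ell_jz_j^2$. We obtain

$$P(G\in\tau'Z)\ge(2\Phi(\tau')-1)^{d'}\ge(2\Phi(\tau')-1)^d.$$

In the limit, the right side exceeds $1-\delta$ by a positive constant.

In both cases, (10) is at most $\delta$ with probability $1-o(1)$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎

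## E Proof of Proposition 5.1

The quantity $\bar r(A,S)$ depends on $A$ only through its row space. We may therefore take the columns $a_j$ to be independent standard Gaussian vectors.

The support function of $A\mathcal X_S/\sqrt D$ is $D^{-1/2}\sum_{j\in S}|\langle a_j,v\rangle|$. By the uniform law of large numbers, it converges in probability to $t\sqrt{2/\pi}$, uniformly over unit vectors $v$. Thus, with probability tending to one, this convex set lies between two centered balls whose radii tend to $t\sqrt{2/\pi}$.

Almost surely, $AA^\top/D\to I$ and $D^{-3/2}\sum_j|a_j|^3\to0$. Conditionally on $A$, the central limit theorem then gives $AU/\sqrt D\Rightarrow G/\sqrt3$. Hence $\bar r(A,S)$ converges in probability to

$$P\big(|G|/\sqrt3>t\sqrt{2/\pi}\big)=P(\chi_d^2>6t^2/\pi).\qquad∎$$
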